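\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newcommand{\ve}{\varepsilon}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\ltoo}{L^2(\Omega)}
\newcommand{\hoz}{H^1_0(\Omega)}
\newcommand{\disc}{\mathbb{D}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{rmrk}[lemma]{Remark}

\title{Harmonic Measure and the Critical Price in the\\ Homogenization of Low-Cost Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an elliptic control problem in a bounded domain, with symmetric $\ve$-periodic coefficients and an $L^2$ cost on the state. We ask how small the price $N_\ve$ of the control may be if the problem is to homogenize on every closed convex admissible set. The answer depends on the boundary. In Lipschitz domains, and in all simply connected plane domains, $N_\ve\gg\ve^2$ is sufficient, and it is necessary unless the correctors vanish. In a disc with a four-corner Cantor set removed, the exponent $2$ is replaced by $\min\{2,8D/(2+D)\}$, where $D$ is the correlation dimension of harmonic measure. There the condition is sufficient whenever the homogenized matrix is the identity, and necessary for an explicit laminate. In particular, with the usual price $N_\ve=\ve$, a single linear constraint can make homogenization fail.
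\end{abstract}

\section{Introduction}

Let $\Omega\subset\rn$, $n\ge2$, be bounded and open, and let $Y=(0,1)^n$. Throughout the article $A=A(y)$ is a measurable, symmetric, $Y$-periodic matrix whose eigenvalues lie between two positive constants. We write $A_\ve(x)=A(x/\ve)$, and $A_0$ for the homogenized matrix. The norm and the scalar product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Fix $f\in\ltoo$ and a non-empty closed convex set $U\subset\ltoo$. We minimize
\[
J_\ve(\theta)=\|u_\ve(\theta)\|^2+N_\ve\|\theta\|^2,\qquad\theta\in U,
\]
where the state $u_\ve(\theta)\in\hoz$ solves
\begin{equation}\label{eq:state}
-\Div(A_\ve\nabla u_\ve)=f+\theta\quad\text{in }\Omega.
\end{equation}
We call $N_\ve>0$ the \emph{price} of the control and always assume that $N_\ve\to0$ as $\ve\to0$. The expected limit cost is $J_0(\theta)=\|u_0(\theta)\|^2$, where $u_0(\theta)$ solves \eqref{eq:state} with the matrix $A_0$. We say that the problem \emph{homogenizes universally} if
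\begin{equation}\label{eq:hom}
\min_UJ_\ve\longrightarrow\inf_UJ_0
\end{equation}
for every $U$ and every $f$. This property of $(\Omega,A,N_\ve)$ turns out to be equivalent to $\Gamma$-convergence for every $U$ and $f$, and it implies strong convergence of the optimal states.

Problems with vanishing price, called low-cost problems, go back to J.-L.~Lions; see \cite{MM} for the history. Their homogenization with $N_\ve=\ve$ was studied in \cite{KM,MN,MM}. When the state is measured by a Dirichlet-type integral, Mahadevan and Muthukumar \cite{MM} treat all closed convex sets $U$, with no assumption on $\partial\Omega$. When it is measured by a Lebesgue norm, the optimal controls need not be bounded in $H^{-1}(\Omega)$, and they point out that their method no longer covers a general $U$. The sets treated in that case are the positive cone \cite{KM,MN} and a ball of $L^1(\Omega)$ \cite{MM}.

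We ask at what price universal homogenization breaks down, and whether this price depends on the domain. Known error estimates give a partial answer. It is enough that the solution operators converge in the $L^2$ operator norm with error $o(\sqrt{N_\ve})$ (Remark~\ref{rm:norm}). This error is $O(\ve)$ in smooth domains \cite{Gr,Su}. For H\"older coefficients in Lipschitz domains it is $O(\ve|\ln\ve|^{a})$ for every $a>1/2$ \cite{KLS}. In rough domains, however, no estimate of this kind can give the right price in general (Remark~\ref{rm:beyond}).

Our answer is expressed through the function
\begin{equation}\label{eq:gamma}
\gamma(s)=\min\Big\{2,\frac{8s}{2+s}\Big\}.
\end{equation}
We write $N_\ve\gg\ve^\gamma$ when $N_\ve/\ve^\gamma\to\infty$.
\begin{enumerate}[(a)]
\item Suppose that the energy of homogenized solutions in a boundary layer of width $t$ decays like $t^s$, in the scale-invariant sense of Definition~\ref{def:H}. Then $N_\ve\gg\ve^{\gamma(s)}$ implies universal homogenization (Theorem~\ref{thm:suff}). Conversely, suppose that a Poincar\'e inequality holds on boundary balls, and let $\sigma$ be the best decay exponent for the Laplacian, without the requirement of scale invariance. Then no exponent above $\gamma(\sigma)$ works for all $A$ with $A_0=I$ (Theorem~\ref{thm:nec}).

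\item Let $\Omega$ be a Lipschitz domain, or any simply connected plane domain. If the correctors of $A$ are not all zero, the problem homogenizes universally if and only if $N_\ve\gg\ve^2$ (Theorem~\ref{thm:sc}).

\item Let $\Omega$ be a disc with a concentric four-corner Cantor set removed, and let $D$ be the correlation dimension of harmonic measure on that set. The problem homogenizes universally for all $A$ with $A_0=I$ if and only if $N_\ve\gg\ve^{\gamma(D)}$. One smooth laminate suffices for the necessity (Theorem~\ref{thm:cantor}).
\end{enumerate}
In (c) the price $N_\ve=\ve$ works precisely when $D>2/7$, and this fails for thin Cantor sets. So the theorem of \cite{MM} on arbitrary admissible sets has no analogue for the $L^2$ cost in arbitrary open sets.

The exponent has a simple heuristic meaning. The price introduces the length $\ell=N_\ve^{1/4}$, above which oscillations of the state are cheap. Take a solution with boundary energy $t^s$ and cut it off at distance $\ell$ from $\partial\Omega$. The result has $L^2$ norm $\ell^{1+s/2}$. It carries energy $\ve^s$ in the layer of width $\ve$, where the homogenized equation is inaccurate. The controller can exploit this inaccuracy once $\ve^s\gtrsim\ell^{1+s/2}$, that is, once $N_\ve\lesssim\ve^{8s/(2+s)}$.

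Section~\ref{sec:prem} collects the tools. In \S\ref{sec:crit} we reduce universal homogenization to an approximation property that does not involve $U$. The sufficient condition is proved in \S\ref{sec:energy} and the necessary one in \S\ref{sec:lam}. Statements (b) and (c) are proved in \S\ref{sec:sc} and \S\ref{sec:cantor}.

\section{Preliminaries}\label{sec:prem}

Functions in $\hoz$ are extended by zero. For $\ve\ge0$, let $L_\ve$ be the self-adjoint Dirichlet realization of $-\Div(A_\ve\nabla)$ in $\ltoo$, and let $G_\ve=L_\ve^{-1}$. The constants $C,c>0$ never depend on the scales $\ve,t,\ell$. We write $a\asymp b$ for $ca\le b\le Ca$.

\subsection{Periodic homogenization}

The facts recalled here can be found in \cite{JKO,ZP}. For each $g\in\ltoo$ we have $G_\ve g\to G_0g$ in $\ltoo$. The correctors $\chi_j$ are the periodic solutions with mean zero of $\Div A(e_j+\nabla\chi_j)=0$. They are bounded, and
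\[
(A_0)_{ij}=\int_YA(e_i+\nabla\chi_i)\cdot(e_j+\nabla\chi_j),\qquad
A(e_j+\nabla\chi_j)-A_0e_j=\Div\Sigma_j,
\]
where the matrices $\Sigma_j$ are skew-symmetric with entries in $H^1_{\rm per}(Y)$. Summing over repeated indices, we set
\[
T_\ve w=w+\ve\chi_j(x/\ve)\,\partial_jw.
\]
Testing the rescaled cell equation with $\chi_j(x/\ve)h^2$ gives $\|(\nabla\chi_j)(x/\ve)h\|\le C(\|h\|+\ve\|\nabla h\|)$ for $h\in H^1(\rn)$. Hence $T_\ve$ maps $H^2(\rn)$ into $H^1(\rn)$, and
\begin{equation}\label{eq:T}
\|\nabla T_\ve w\|\le C(\|\nabla w\|+\ve\|\nabla^2w\|).
\end{equation}
We use the corrector theorem in the following form:
\begin{equation}\label{eq:corr}
p\in C_c^\infty(\Omega),\quad\|L_\ve p_\ve-L_0p\|\to0
\quad\Longrightarrow\quad\|\nabla(p_\ve-T_\ve p)\|\to0.
\end{equation}

Finally, let $F_1,F_2\in L^2(\rn)$ have Fourier transforms supported in $\{|\xi|\le1/\ve\}$. The Fourier transform of $F_1F_2$ vanishes at the non-zero points of $(2\pi/\ve)\mathbb Z^n$, so the $\ve\mathbb Z^n$-periodization of $F_1F_2$ is constant. Thus, for periodic $m\in L^1(Y)$,
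\begin{equation}\label{eq:avg}
\int_{\rn}m(x/\ve)F_1F_2=\int_Ym\int_{\rn}F_1F_2.
\end{equation}

\subsection{Boundary layers}

Let $\delta(x)=\dist(x,\rn\setminus\Omega)$ and
\[
\Lambda_t(u)=\int_{\{\delta<t\}}\big(|\nabla u|^2+t^{-2}u^2\big).
\]
Fix smooth functions $0\le\zeta_t\le1$, equal to $1$ on $\{\delta\le t/2\}$ and to $0$ on $\{\delta\ge t\}$, with $|\nabla^j\zeta_t|\le Ct^{-j}$ for $j=1,2$. If $\Omega=-\Omega$, we choose them even.

\begin{defn}\label{def:H}
Let $0<s\le1$. The pair $(\Omega,A_0)$ satisfies $(H_s)$ if, for all $u\in\Dom L_0$, $t>0$ and $0<\ell\le1$,
\[
\int_{\{\delta<t\}}u^2\le C\Big(\frac t\ell\Big)^{2+s}\big(\|u\|^2+\ell^4\|L_0u\|^2\big).
\]
\end{defn}

Only small values of $t/\ell$ need to be checked. Estimates of this kind were derived from Hardy's inequality by Davies \cite{Da}. Testing $L_0u$ with $u$ and with $\zeta_{2t}^2u$ gives
\begin{equation}\label{eq:interp}
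\ell^2\|\nabla u\|^2\le C\big(\|u\|^2+\ell^4\|L_0u\|^2\big),\qquad
\Lambda_t(u)\le\frac C{t^2}\int_{\{\delta<2t\}}u^2+Ct^2\|L_0u\|^2.
\end{equation}
Therefore $(H_s)$ implies, for $0<t\le\ell\le1$,
\begin{equation}\label{eq:Hs}
\Lambda_t(u)+t^2\|L_0u\|^2\le C\Big(\frac t\ell\Big)^s\big(\ell^{-2}\|u\|^2+\ell^2\|L_0u\|^2\big).
\end{equation}

\subsection{Conformal maps and weights}\label{sec:conf}

This subsection is used only in \S\ref{sec:sc}. Let $\disc$ be the unit disc, and let $\mathcal S$ be the class of univalent maps $\Psi$ on $\disc$ with $\Psi(0)=0$ and $\Psi'(0)=1$. Integrals over $\disc$ are taken with respect to area. The distortion theorems and Prawitz's theorem (cf.\ \cite{Po}) give, uniformly in $\Psi\in\mathcal S$ and $0<r<1$,
\begin{equation}\label{eq:koebe}
(1-|z|^2)|\Psi'(z)|\le4\Big|\frac{\Psi(z)}z\Big|\le\frac4{(1-|z|)^2},\qquad
\int_0^{2\pi}\Big|\frac{\Psi(re^{it})}r\Big|^{1/3}dt\le C.
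\end{equation}
The next result is a case of Shimorin's bound $B_{\mathcal S}(-1)\le0.42$ for the integral means spectrum, which was improved by Hedenmalm and Shimorin. Their Bergman norm estimates are uniform over $\mathcal S$.

\begin{thm}[\cite{Sh,HS}]\label{thm:shim}
$\displaystyle\sup_{\Psi\in\mathcal S}\int_\disc|\Psi'(z)|^{-1}(1-|z|^2)^{-0.55}<\infty$.
\end{thm}

\begin{thm}[\cite{BB}; see also \cite{PR}]\label{thm:BB}
Let $\varpi>0$ be a weight on $\disc$ such that $\int_Q\varpi\int_Q\varpi^{-1}\le C|Q|^2$ for all Carleson boxes $Q$. Then the integral operator with kernel $|1-z\bar w|^{-2}$ is bounded on $L^2(\disc,\varpi)$.
\end{thm}

\section{A criterion for universal homogenization}\label{sec:crit}

Let $V$ be the closure of $G_0(f+U)$ in $\ltoo$, and let $u^*$ be its element of least norm. Then $\inf_UJ_0=\|u^*\|^2$. We regard the costs as functionals of the state. Put $F_\ve(u)=J_\ve(\theta)$ if $u=G_\ve(f+\theta)$ with $\theta\in U$, and $F(u)=\|u\|^2$ if $u\in V$. Both functionals equal $+\infty$ elsewhere in $\ltoo$. The optimal control and state are denoted by $\theta_\ve^*$ and $u_\ve^*$.

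For fixed $\theta\in U$ we have $G_\ve(f+\theta)\to G_0(f+\theta)$ and $J_\ve(\theta)\to J_0(\theta)$. By a diagonal argument, every $u\in V$ has a strongly convergent recovery sequence. In particular,
\begin{equation}\label{eq:limsup}
\limsup_{\ve\to0}\min_UJ_\ve\le\inf_UJ_0.
\end{equation}

\begin{thm}\label{thm:crit}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item The problem homogenizes universally.
\item For every $p\in\Dom L_0$ there are $p_\ve\in\Dom L_\ve$ such that
\begin{equation}\label{eq:approx}
\|L_\ve p_\ve-L_0p\|+N_\ve^{-1/2}\|p_\ve-p\|\longrightarrow0.
\end{equation}
\item For every $U$ and $f$, $F_\ve$ $\Gamma$-converges sequentially to $F$ in the weak topology of $\ltoo$.
\end{enumerate}
They imply that $u_\ve^*\to u^*$ strongly and $G_0(f+\theta_\ve^*)\rightharpoonup u^*$ weakly in $\ltoo$. Moreover, \eqref{eq:approx} can be achieved for a given $p\ne0$ as soon as \eqref{eq:hom} holds for the hyperplane $U=p^\perp$ and one $f\notin U$.
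\end{thm}

\begin{proof}
Assume (ii). Let $u_\ve=G_\ve(f+\theta_\ve)\rightharpoonup u$, with $\theta_\ve\in U$ and $N_\ve\|\theta_\ve\|^2$ bounded. For $g\in\ltoo$ and $p=G_0g$,
\[
\langle G_0(f+\theta_\ve),g\rangle=\langle f+\theta_\ve,p-p_\ve\rangle+\langle u_\ve,L_\ve p_\ve\rangle\longrightarrow\langle u,g\rangle.
\]
So $G_0(f+\theta_\ve)\rightharpoonup u$, and $u\in V$ because $V$ is closed and convex. The $\liminf$ inequality follows, which proves (iii).

Assume (iii). The states $u_\ve^*$ are bounded, so they converge weakly to $u^*$ and the minima converge. This is (i). The convergence is strong because $\limsup\|u_\ve^*\|\le\|u^*\|$.

It remains to prove the last assertion, which also shows that (i) implies (ii). Put $g=L_0p$ and multiply $f$ by a constant so that $\langle f,p\rangle=\|g\|^2$. Since $\Dom L_0$ is dense, $V=\{u:\langle u,g\rangle=\|g\|^2\}$. Hence $u^*=g$. For fixed $\theta\in U$, optimality on the subspace $U$ gives
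\[
\|G_\ve(f+\theta)-u_\ve^*\|^2+N_\ve\|\theta-\theta_\ve^*\|^2=J_\ve(\theta)-J_\ve(\theta_\ve^*)\longrightarrow\|G_0(f+\theta)\|^2-\|g\|^2.
\]
Letting $G_0(f+\theta)$ tend to $g$, we find that $u_\ve^*\to g$ and $N_\ve\|\theta_\ve^*\|^2\to0$. The Euler equation is
\[
G_\ve u_\ve^*+N_\ve\theta_\ve^*=c_\ve p,\qquad c_\ve\in\mathbb R.
\]
Its scalar product with $f+\theta_\ve^*$ shows that $c_\ve\to1$. Then $p_\ve=G_\ve u_\ve^*/c_\ve$ satisfies \eqref{eq:approx}.
\end{proof}

\begin{rmrk}\label{rm:norm}
The choice $p_\ve=G_\ve L_0p$ shows that $\|G_\ve-G_0\|_{L^2\to L^2}=o(\sqrt{N_\ve})$ is sufficient. Condition \eqref{eq:approx} is weaker, because it allows the datum to be adjusted.
\end{rmrk}

The interior of $\Omega$ imposes a first restriction on the price.

\begin{prop}\label{prop:bulk}
If some $\chi_j$ is not zero and the problem homogenizes universally, then $N_\ve\gg\ve^2$.
\end{prop}

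\begin{proof}
Take $p\in C_c^\infty(\Omega)$ equal to $x_j$ on a ball $B$, and $p_\ve$ as in \eqref{eq:approx}. By \eqref{eq:corr} and Poincar\'e's inequality on the $\ve$-cells, $(p_\ve-T_\ve p)/\ve$ differs by $o(1)$ in $L^2$ from a function that is constant on each cell. On a cell contained in $B$, the function $(T_\ve p-p)/\ve=\chi_j(x/\ve)$ is orthogonal to the constants. Hence
\[
\liminf_{\ve\to0}\ve^{-1}\|p_\ve-p\|\ge|B|^{1/2}\|\chi_j\|_{L^2(Y)}>0,
\]
and \eqref{eq:approx} forces $\ve=o(\sqrt{N_\ve})$.
\end{proof}

\section{Energy bounds}\label{sec:energy}

We shall construct $p_\ve$ from a resolvent at the scale $\ell=N_\ve^{1/4}$ and estimate it by duality, as is done for $\ell=1$ in \cite{Gr,Su}. The next lemma isolates the contribution of the boundary. The Fourier cut-off in its proof, and the cancellation of the first-order term for symmetric matrices, are familiar from the whole-space theory \cite{BS}.

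\begin{lemma}\label{lm:exp}
For $u\in\Dom L_0$ put
\[
\tilde u=T_\ve\big((1-\zeta_\ve)u\big),\qquad e(u)^2=\Lambda_\ve(u)+\ve^2\|L_0u\|^2.
\]
Then $\tilde u\in\hoz$, and for $u,v\in\Dom L_0$ and $h\in\hoz$,
\begin{align}
\|\tilde u-u\|&\le C\ve\big(\|\nabla u\|+e(u)\big),\label{eq:e1}\\
\Big|\int(A_\ve\nabla\tilde u-A_0\nabla u)\cdot\nabla h\Big|&\le Ce(u)\|\nabla h\|,\label{eq:e2}\\
\Big|\int(A_\ve\nabla\tilde u\cdot\nabla\tilde v-A_0\nabla u\cdot\nabla v)\Big|&\le Ce(u)e(v).\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
The function $w=(1-\zeta_\ve)u$ lies in $H^2(\rn)$ and has compact support in $\Omega$, so $\tilde u\in\hoz$. Since $A_0$ is constant, $\|\nabla^2w\|\le C\|L_0w\|$. The product rule then gives
\[
\ve^{-1}\|u-w\|+\|\nabla(u-w)\|+\ve\|\nabla^2w\|\le Ce(u),
\]
and \eqref{eq:e1} follows.

Define $W$ by $\widehat W=\widehat w\,1_{\{|\xi|\le1/\ve\}}$. By Plancherel's theorem and \eqref{eq:T}, we have $\ve\|\nabla^2W\|\le Ce(u)$, and both remainders $r=u-W$ and $r=\tilde u-T_\ve W$ satisfy
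\begin{equation}\label{eq:rem}
\ve^{-1}\|r\|+\|\nabla r\|\le Ce(u).
\end{equation}
For $h\in H^1(\rn)$, the skew-symmetry of $\Sigma_j$ and \eqref{eq:avg} give
\begin{equation}\label{eq:flux}
\Big|\int(A_\ve\nabla T_\ve W-A_0\nabla W)\cdot\nabla h\Big|
=\ve\Big|\int(\chi_jA-\Sigma_j)(x/\ve)\nabla\partial_jW\cdot\nabla h\Big|\le Ce(u)\|\nabla h\|.
\end{equation}
Together with \eqref{eq:rem}, this proves \eqref{eq:e2}.

Let $W'$ be associated with $v$ in the same way, and let $c_{ijl}=\int_Y\chi_jA(e_i+\nabla\chi_i)\cdot e_l$. By \eqref{eq:avg} and the symmetry of $A$,
\begin{align*}
\int A_\ve\nabla T_\ve W\cdot\nabla T_\ve W'={}&\int A_0\nabla W\cdot\nabla W'\\
&+\ve c_{ijl}\int(\partial_iW\,\partial_{jl}W'+\partial_iW'\,\partial_{jl}W)+O\big(e(u)e(v)\big).
\end{align*}
The last integral vanishes after integration by parts in $\rn$. If $r'$ is either remainder of $v$, then
\[
\Big|\int A_0\nabla W\cdot\nabla r'\Big|\le C\|\nabla^2W\|\,\|r'\|\le Ce(u)e(v).
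\]
By \eqref{eq:flux}, the same bound holds for $\int A_\ve\nabla T_\ve W\cdot\nabla r'$. The roles of $u$ and $v$ can be exchanged, and products of two remainders are controlled by \eqref{eq:rem}. This proves \eqref{eq:e3}.
\end{proof}

\begin{thm}\label{thm:suff}
If $(\Omega,A_0)$ satisfies $(H_s)$ and $N_\ve\gg\ve^{\gamma(s)}$, the problem homogenizes universally.
\end{thm}

\begin{proof}
Put $\ell=N_\ve^{1/4}$, so that $\ve\le\ell^2\le1$ for small $\ve$. Let $p=G_0g$ with $\|g\|\le1$, and define
\[
p_\ve=(L_\ve+\ell^{-2})^{-1}(L_0+\ell^{-2})p.
\]
Then $L_\ve p_\ve-L_0p=-\ell^{-2}(p_\ve-p)$, so the two terms in \eqref{eq:approx} are equal.

Given $\phi\in\ltoo$ with $\|\phi\|=1$, let $v=(L_0+\ell^{-2})^{-1}\phi$ and $v_\ve=(L_\ve+\ell^{-2})^{-1}\phi$. We have $\|v\|\le\ell^2$, $\|\nabla v\|\le C\ell$ and $\|L_0v\|\le1$. Apply \eqref{eq:Hs} to $p$ at the scale $1$ and to $v$ at the scale $\ell$. With \eqref{eq:e1}, this gives
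\[
e(p)\le C\ve^{s/2},\qquad e(v)\le C\ve^{s/2}\ell^{1-s/2},\qquad\|\tilde p-p\|\le C\ve,\qquad\|\tilde v-v\|\le C\ve\ell.
\]
For $\ve\ge0$, let $a_\ve$ be the bilinear form of $L_\ve+\ell^{-2}$, and write $|h|_\ve=a_\ve(h,h)^{1/2}$. Since $a_\ve(p_\ve,\cdot)=a_0(p,\cdot)$ and $a_\ve(v_\ve,\cdot)=a_0(v,\cdot)$, estimate \eqref{eq:e2} yields
\[
|p_\ve-\tilde p|_\ve\le C\big(e(p)+\ve/\ell\big)\le C\ve^{s/2},\qquad
|v_\ve-\tilde v|_\ve\le C\big(e(v)+\ve\big)\le C\ve^{s/2}\ell^{1-s/2}.
\]
Now $\langle\phi,p_\ve-\tilde p\rangle=a_\ve(v_\ve,p_\ve-\tilde p)$. Splitting $v_\ve$ as $(v_\ve-\tilde v)+\tilde v$, we obtain
\begin{align*}
\langle\phi,p_\ve-\tilde p\rangle={}&a_\ve(v_\ve-\tilde v,p_\ve-\tilde p)+\int(A_0\nabla p\cdot\nabla v-A_\ve\nabla\tilde p\cdot\nabla\tilde v)\\
&+\langle g,\tilde v-v\rangle+\ell^{-2}\langle p-\tilde p,\tilde v\rangle.
\end{align*}
The first two terms are $O(\ve^s\ell^{1-s/2})$, the second one by \eqref{eq:e3}. The last two are $O(\ve)$. Since $\phi$ is arbitrary,
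\[
\frac{\|p_\ve-p\|}{\ell^2}\le C\Big(\frac\ve{\ell^2}+\frac{\ve^s}{\ell^{1+s/2}}\Big)
=C\Big(\frac{\ve^2}{N_\ve}\Big)^{1/2}+C\Big(\frac{\ve^{8s/(2+s)}}{N_\ve}\Big)^{(2+s)/8}\longrightarrow0.
\]
Theorem~\ref{thm:crit} completes the proof.
\end{proof}

\section{Laminates and a necessary condition}\label{sec:lam}

Let $k$ be one of the vectors $e_i$ or $e_i+e_j$ $(i<j)$, and let $a\in\{0,\pi/2,\pi,3\pi/2\}$. We define a finite family of smooth laminates by
\begin{equation}\label{eq:lam}
A(y)^{-1}=I+b(y)\,k\otimes k,\qquad b(y)=\tfrac14\sin(2\pi k\cdot y+a).
\end{equation}
We have $bk=\nabla\psi$ for a smooth periodic function $\psi$ with mean zero, so $A^{-1}e_j=e_j+k_j\nabla\psi$. Hence $\chi_j=k_j\psi$ and $A_0=I$. In this section $L_0$ is therefore the Dirichlet Laplacian. We write $b_\ve=b(x/\ve)$ and $\psi_\ve=\psi(x/\ve)$.

The following local estimate applies to every approximation $p_\ve$, however its datum has been adjusted.

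\begin{lemma}\label{lm:local}
Let $A$ be as in \eqref{eq:lam}, let $0\le s\le1$, and let $p\in\Dom L_0$ satisfy $\Lambda_t(p)\le Ct^s$ for $t\le1$. Suppose that $\ve\le\ell\le1$, $\eta\le1$, and that $p_\ve\in\Dom L_\ve$ satisfies
\[
\|L_\ve p_\ve-L_0p\|+\ell^{-2}\|p_\ve-p\|\le\eta.
\]
Put $\zeta=\zeta_\ell^2$, $z=p_\ve-p$ and $X=\nabla z-b_\ve(k\cdot\nabla p)k$. Then
\begin{equation}\label{eq:local}
c\|\zeta X\|^2\le\int\zeta^2b_\ve(k\cdot\nabla p)^2+C\big(\eta\,\ell^{1+s/2}+\ve\,\ell^{s-1}\big),
\end{equation}
with constants independent of $\ve,\ell,\eta$ and $p_\ve$.
\end{lemma}

\begin{proof}
Put $g=L_0p$, $g_\ve=L_\ve p_\ve$, $q=A_\ve\nabla p_\ve$ and $\tau=q-\nabla p$. By \eqref{eq:lam},
\begin{equation}\label{eq:tau}
\tau=A_\ve X=\nabla z-b_\ve(k\cdot q)k,\qquad
A_\ve X\cdot X=\tau\cdot\nabla p_\ve-\nabla p\cdot\nabla z+b_\ve(k\cdot\nabla p)^2.
\end{equation}
Multiply the second identity by $\varphi=\zeta^2$. Since $-\Div\tau=g_\ve-g$ and $-\Delta p=g$ in $\Omega$, integration by parts gives
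\begin{align*}
\int\varphi A_\ve X\cdot X-\int\varphi b_\ve(k\cdot\nabla p)^2
={}&\int\big[\varphi(g_\ve-g)p_\ve-\varphi gz+z\nabla p\cdot\nabla\varphi\big]\\
&-\int z\,\tau\cdot\nabla\varphi-\int\tau\cdot Z,
\end{align*}
where $Z=p\nabla\varphi$. We have $|\nabla^j\varphi|\le C\zeta\ell^{-j}$ for $j=1,2$, and $\|z\|\le\eta\ell^2$. On $\{\delta<\ell\}$, the $L^2$ norms of $p$ and $\nabla p$ are $O(\ell^{1+s/2})$ and $O(\ell^{s/2})$. So the first integral on the right is $O(\eta\ell^{1+s/2})$, and the second is $O(\eta\ell\|\zeta X\|)$.

In the third integral we use the first identity in \eqref{eq:tau}, together with $b_\ve k=\ve\nabla\psi_\ve$ and $-\Div q=g_\ve$. This gives
\[
\int\tau\cdot Z=-\int z\Div Z-\ve\int g_\ve\psi_\ve\,k\cdot Z+\ve\int\psi_\ve\,q\cdot\nabla(k\cdot Z).
\]
Since $|\nabla Z|\le C\zeta(\ell^{-1}|\nabla p|+\ell^{-2}|p|)$ and $|q|\le|\nabla p|+C|X|$,
\[
\Big|\int\tau\cdot Z\Big|\le C\eta\ell^{1+s/2}+C\ve\ell^{s/2}+C\ve\ell^{s/2-1}\big(\ell^{s/2}+\|\zeta X\|\big).
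\]
Young's inequality absorbs the terms containing $\|\zeta X\|$. It adds $C(\eta^2\ell^2+\ve^2\ell^{s-2})$, which is bounded by the error term in \eqref{eq:local}.
\end{proof}

For the general necessary condition we assume that there is a constant $C_0$ with
\begin{equation}\label{eq:fat}
\int_{B(x,t)}u^2\le C_0t^2\int_{B(x,t)}|\nabla u|^2\qquad(x\in\partial\Omega,\ 0<t\le1,\ u\in\hoz).
\end{equation}
This is the Poincar\'e form of the capacity density condition. Let $\sigma$ be the supremum of those $s\in[0,1]$ such that $\Lambda_t(p)=O(t^s)$ for every $p$ in the domain of the Dirichlet Laplacian. By \eqref{eq:fat}, $s=0$ has this property. By \eqref{eq:Hs}, so does every $s$ for which $(\Omega,I)$ satisfies $(H_s)$.

\begin{thm}\label{thm:nec}
Assume \eqref{eq:fat}, and let $N_\ve=\ve^\nu$ with $\nu>\gamma(\sigma)$. Then universal homogenization fails for at least one of the laminates \eqref{eq:lam}.
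\end{thm}

\begin{proof}
Suppose that it holds for all of them. Proposition~\ref{prop:bulk} gives $\nu<2$, so $\sigma<2/3$ and $\nu>8\sigma/(2+\sigma)$. Choose $s$ in the set defining $\sigma$, so close to $\sigma$ that
\[
s'=\min\{\nu(2+s)/8,\ 1-\nu(1-s)/4\}>\sigma.
\]
We shall prove that $\Lambda_\ve(p)=O(\ve^{s'})$ whenever $p=G_0g$ with $g\ge0$. Every element of $\Dom L_0$ is a difference of two such functions, so this contradicts the definition of $\sigma$.

Let $\ell=\ve^{\nu/4}$. For each laminate take $p_\ve$ from \eqref{eq:approx}, and add the inequalities \eqref{eq:local}. The terms containing $b_\ve$ cancel in the sum over $a$. Hence $\|\zeta X\|^2\le C\ve^{s'}$ for every laminate.

Put $w=\zeta p\ge0$ and $m=p\,k\cdot\nabla\zeta$. Then
\[
b_\ve(k\cdot\nabla w)k=\nabla(\zeta z+\ve\psi_\ve m)-\zeta X-z\nabla\zeta-\ve\psi_\ve\nabla m.
\]
Let $\Pi$ be the orthogonal projection of $L^2(\rn)^n$ onto the divergence-free fields. It annihilates the gradient, so
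\[
\|\Pi(b_\ve(k\cdot\nabla w)k)\|^2\le C(\ve^{s'}+\ell^2+\ve^2\ell^{s-2})\le C\ve^{s'}.
\]
Combining the phases $a=0$ and $a=\pi/2$, we may replace $b_\ve$ by $e^{2\pi ik\cdot x/\ve}$. Plancherel's theorem then gives
\[
\int\frac{(k\cdot\xi)^2|k\wedge\xi|^2}{|\xi+2\pi k/\ve|^2}\,|\widehat w(\xi)|^2\,d\xi\le C\ve^{s'}.
\]
For each $\xi\ne0$, some $k$ is neither parallel nor orthogonal to $\xi$. Thus $\sum_k(k\cdot\xi)^2|k\wedge\xi|^2\ge c|\xi|^4$, and
\begin{equation}\label{eq:besov}
\int\min\{|\xi|^2,\ve^2|\xi|^4\}\,|\widehat w|^2\,d\xi\le C\ve^{s'}.
\end{equation}

Finally we use the sign of $w$. Fix $R$ with $R^2=16nC_0$. For $h=\pm R\ve e_i$ put $r_h=w(\cdot+h)-w-h\cdot\nabla w$. By \eqref{eq:besov}, $\|r_h\|^2\le C\ve^{2+s'}$. Since $w(\cdot+h)\ge0$, we have $-h\cdot\nabla w\le w+r_h$. Therefore
\[
R^2\ve^2|\nabla w|^2\le2nw^2+2\sum_hr_h^2.
\]
Integrate this over $B(x,2\ve)$ with $x\in\partial\Omega$. By \eqref{eq:fat} and the choice of $R$, the term $2nw^2$ is absorbed, and
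\[
\int_{B(x,2\ve)}\big(|\nabla w|^2+\ve^{-2}w^2\big)\le C\ve^{-2}\sum_h\int_{B(x,2\ve)}r_h^2.
\]
We can cover $\Omega\cap\{\delta<\ve\}$ by such balls with bounded overlap, and $w=p$ on this set for small $\ve$. Hence $\Lambda_\ve(p)\le C\ve^{s'}$.
\end{proof}

\section{Lipschitz and simply connected domains}\label{sec:sc}

Since $\gamma(s)=2$ for $s\ge2/3$, the boundary imposes no further restriction on the price once $(H_{2/3})$ holds. For Lipschitz domains we check this by Savar\'e's translation argument \cite{Sa}.

\begin{lemma}\label{lm:lip}
A bounded Lipschitz domain satisfies $(H_1)$ for every $A_0$.
\end{lemma}

\begin{proof}
Let $w$ be the product of $u\in\Dom L_0$ with a smooth function supported in a chart where $\Omega=\{x_n>\Phi(x')\}$. Then $\|L_0w\|\le C\|L_0u\|$ and $\|\nabla w\|\le C\|\nabla u\|$. For small $t>0$, the translate $w_t=w(\cdot-te_n)$ lies in $\hoz$ and has the same energy as $w$. Hence
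\[
\int A_0\nabla(w-w_t)\cdot\nabla(w-w_t)=2\langle L_0w,w-w_t\rangle\le2t\|L_0w\|\,\|\nabla w\|.
\]
On the strip $\{0<x_n-\Phi(x')<t\}$ we have $w_t=0$. Poincar\'e's inequality across the strip, followed by summation over the charts, gives
\[
\int_{\{\delta<ct\}}u^2\le Ct^3\|L_0u\|\,\|\nabla u\|.
\]
Now use the first inequality in \eqref{eq:interp}.
\end{proof}

In simply connected plane domains, the method of \cite{Da} gives the exponent $s=1/2$, which is not enough here. Theorem~\ref{thm:shim} allows us to reach $2/3$.

\begin{lemma}\label{lm:sc}
A bounded simply connected domain in $\mathbb R^2$ satisfies $(H_{2/3})$ for every $A_0$.
\end{lemma}

\begin{proof}
After a linear change of variables, $A_0=I$. Let $s=2/3$. We claim that
\begin{equation}\label{eq:rellich}
\int_\Omega u^2\delta^{-2-s}\le C\int_\Omega|\Delta u|^2\delta^{2-s},\qquad u\in\Dom L_0.
\end{equation}
Applied to $\zeta_\ell u$ and combined with \eqref{eq:interp}, this gives $(H_s)$ for $t\le\ell/2$, which is sufficient.

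Write $y(z)=1-|z|^2$, and $\varrho_\Psi=y|\Psi'|$ for a univalent map $\Psi$. We first check that
\begin{equation}\label{eq:two}
\sup_{\Psi\in\mathcal S}\int_\disc\big(\varrho_\Psi^{\,s}+\varrho_\Psi^{-s}\big)<\infty.
\end{equation}
By \eqref{eq:koebe}, $\varrho_\Psi^{\,s}\le C|\Psi(z)/z|^{1/3}(1-|z|)^{-2/3}$, and the integral of the right side is uniformly bounded. For the negative power, H\"older's inequality gives
\[
\int_\disc\varrho_\Psi^{-s}\le\Big(\int_\disc|\Psi'|^{-1}y^{-0.55}\Big)^{2/3}\Big(\int_\disc y^{-0.9}\Big)^{1/3},
\]
and Theorem~\ref{thm:shim} applies.

Let $\Phi:\disc\to\Omega$ be conformal, so that $\delta\circ\Phi\asymp\varrho_\Phi$ by Koebe's theorem. We pass from \eqref{eq:two} to Carleson boxes as in \cite[\S1]{HS}. Let $Q$ be a box with centre $z_Q$, and let $M$ be an automorphism of $\disc$ with $M(0)=z_Q$. Normalizing $\Phi\circ M$ produces $\Psi\in\mathcal S$ with $\varrho_\Phi\circ M=\varrho_\Phi(z_Q)\varrho_\Psi$. Since $|M'|^2\asymp|Q|$ on $M^{-1}(Q)$, it follows that
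\[
\int_Q\varrho_\Phi^{\pm s}\le C|Q|\,\varrho_\Phi(z_Q)^{\pm s}.
\]
So $\varpi=\varrho_\Phi^{-s}$ satisfies the hypothesis of Theorem~\ref{thm:BB}.

Put $v=u\circ\Phi$. The two sides of \eqref{eq:rellich} are comparable to $\int_\disc|v/y|^2\varpi$ and $\int_\disc|y\Delta v|^2\varpi$. By conformal invariance of the Green function, $v/y$ is obtained from $-y\Delta v$ by the integral operator with kernel
\[
\frac1{2\pi y(z)y(w)}\log\frac1{d(z,w)},\qquad d(z,w)=\Big|\frac{z-w}{1-z\bar w}\Big|.
\]
Where $d\ge1/2$, this kernel is at most $C|1-z\bar w|^{-2}$, because $1-d^2=y(z)y(w)|1-z\bar w|^{-2}$. That part is bounded on $L^2(\disc,\varpi)$ by Theorem~\ref{thm:BB}. Where $d<1/2$, we have $y(z)\asymp y(w)$ and $\varpi(z)\asymp\varpi(w)$, and the integrals of the kernel in either variable are bounded. That part is bounded by Schur's test. This proves \eqref{eq:rellich}.
\end{proof}

\begin{thm}\label{thm:sc}
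Let $\Omega$ be a bounded Lipschitz domain in $\rn$, or a bounded simply connected domain in $\mathbb R^2$. If $N_\ve\gg\ve^2$, the problem homogenizes universally. The converse holds whenever the correctors of $A$ are not all zero.
\end{thm}

\begin{proof}
Combine Lemmas~\ref{lm:lip} and~\ref{lm:sc} with Theorem~\ref{thm:suff}. The converse is Proposition~\ref{prop:bulk}.
\end{proof}

\section{Cantor boundaries}\label{sec:cantor}

Let $n=2$ and $0<\kappa<1/2$. Let $S_1,\dots,S_4$ be the homotheties of ratio $\kappa$ centred at the corners of $Q=[-\frac12,\frac12]^2$. Let $K=\bigcup_iS_i(K)$ be their attractor, and put
\[
\Omega=B(0,2)\setminus K.
\]
For a word $\mathbf i=i_1\dots i_j$ of length $|\mathbf i|=j$, write $S_{\mathbf i}=S_{i_1}\circ\dots\circ S_{i_j}$.

Fix an even function $0\le g\in C_c^\infty(\{1<|x|<2\})$ with integral $1$. Let $p\in\hoz$ solve $-\Delta p=g$. Let $\omega=\int g(x)\,\omega^x\,dx$, where $\omega^x$ is the harmonic measure of $\Omega$ with pole $x$. By Harnack's inequality, $\omega$ is comparable to each fixed $\omega^x$. The points of $K$ are regular for the Dirichlet problem. The function $p$ is positive in $\Omega$ and vanishes on $K$, and $\Delta p=\omega|_K$ in $B(0,1)$. We put $\omega_{\mathbf i}=\omega(S_{\mathbf i}K)$.

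Let $O$ and $O'$ be the open neighbourhoods of $Q$ of widths $\rho$ and $2\rho$. We take $\rho$ so small that $O'\subset B(0,1)$ and the four sets $S_iO'$ are disjoint. Put $O^j=\bigcup_{|\mathbf i|=j}S_{\mathbf i}O$. Let $h$ be harmonic in $O\setminus K$, equal to $0$ on $K$ and to $1$ on $\partial O$.

The following lemma is standard in the study of harmonic measure on Cantor sets (cf.\ \cite{Ca}). It defines the \emph{correlation dimension} $D$.

\begin{lemma}\label{lm:omega}
Uniformly in $\mathbf i$, we have $p\circ S_{\mathbf i}\asymp\omega_{\mathbf i}h$ on $O$. There is a number $D$ such that
\begin{equation}\label{eq:D}
\sum_{|\mathbf i|=j}\omega_{\mathbf i}^2\asymp\kappa^{jD},\qquad0<D\le\frac{\log4}{\log(1/\kappa)}<2.
\end{equation}
\end{lemma}

\begin{proof}
The function $p\circ S_{\mathbf i}$ is positive and harmonic in $O'\setminus K$. By Harnack's inequality it is comparable to a constant $c_{\mathbf i}$ on $\partial O$. By the maximum principle it is comparable to $c_{\mathbf i}h$ on $O$.

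A non-negative continuous function that vanishes on $K$ and is harmonic in $O\setminus K$ is subharmonic in $O$. Applying this to differences, we see that the measures $\Delta(p\circ S_{\mathbf i})$ and $c_{\mathbf i}\Delta h$ are comparable. In the plane such masses are invariant under scaling, so $\omega_{\mathbf{ij}}\asymp c_{\mathbf i}\,\Delta h(S_{\mathbf j}K)$. Taking each of the two words empty in turn gives $c_{\mathbf i}\asymp\omega_{\mathbf i}$ and $\omega_{\mathbf{ij}}\asymp\omega_{\mathbf i}\omega_{\mathbf j}$.

The sums $M_j$ in \eqref{eq:D} therefore satisfy $M_{i+j}\asymp M_iM_j$. Fekete's lemma, used in both directions, gives $M_j\asymp\kappa^{jD}$ for some $D$. The upper bound on $D$ follows from $M_j\ge4^{-j}\omega(K)^2$. Finally, $\vartheta=\sup_{O^1}h<1$, and the maximum principle gives $\omega_{\mathbf i}\asymp\sup_{S_{\mathbf i}O}p\le C\vartheta^{|\mathbf i|}$. Hence $D>0$.
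\end{proof}

\begin{lemma}\label{lm:cantorH}
The pair $(\Omega,I)$ satisfies $(H_s)$ with $s=\min\{1,D\}$.
\end{lemma}

\begin{proof}
Let $H\in H^1(O^m)$ be harmonic off $K$ and vanish on $K$. We claim that
\begin{equation}\label{eq:decay}
\|H\|_{L^2(O^j)}\le C\kappa^{(j-m)(1+D/2)}\|H\|_{L^2(O^m)},\qquad j\ge m.
\end{equation}
By rescaling each component of $O^m$, we may take $m=0$ and $j\ge1$. As $|H|$ is subharmonic in $O$, it is at most $C\|H\|_{L^2(O)}$ on $\partial O^1$. The maximum principle gives $|H|\le C\|H\|_{L^2(O)}\,p$ on $O^1$. Now \eqref{eq:decay} follows from Lemma~\ref{lm:omega}.

Let $u\in\Dom L_0$, and let $v_m\in H_0^1(O^m\setminus K)$ solve $-\Delta v_m=L_0u$. By Poincar\'e's inequality, $\|v_m\|\le C\kappa^{2m}\|L_0u\|$. For $i\le j$, write
\[
u=(u-v_i)+\sum_{m=i+1}^j(v_{m-1}-v_m)+v_j\quad\text{on }O^j.
\]
Apply \eqref{eq:decay} to $u-v_i$ on $O^i$ and to $v_{m-1}-v_m$ on $O^m$. Since $D<2$,
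\begin{align*}
\|u\|_{L^2(O^j)}&\le C\kappa^{(j-i)(1+D/2)}\|u\|+C\sum_{m=i}^j\kappa^{(j-m)(1+D/2)}\kappa^{2m}\|L_0u\|\\
&\le C\kappa^{(j-i)(1+D/2)}\big(\|u\|+\kappa^{2i}\|L_0u\|\big).
\end{align*}
The set $O^j$ contains the $\rho\kappa^j$-neighbourhood of $K$. Choosing $\kappa^i\asymp\ell$ and $t\le\rho\kappa^j\le Ct$ gives the required estimate near $K$. Near the outer circle, the proof of Lemma~\ref{lm:lip} applies.
\end{proof}

\begin{thm}\label{thm:cantor}
Let $\Omega=B(0,2)\setminus K$, and let $D$ be as in \eqref{eq:D}.
\begin{enumerate}[(a)]
\item If $A_0=I$ and $N_\ve\gg\ve^{\gamma(D)}$, the problem homogenizes universally.
\item For the laminate
\[
A(y)=\begin{pmatrix}\big(1+\frac14\sin2\pi y_1\big)^{-1}&0\\0&1\end{pmatrix},
\]
the problem homogenizes universally if and only if $N_\ve\gg\ve^{\gamma(D)}$.
\item For this laminate, with $\kappa\le1/128$, $N_\ve=\ve$, $f=1$ and $U=\{\theta\in\ltoo:\int\theta p=0\}$,
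\[
\liminf_{\ve\to0}\min_UJ_\ve<\inf_UJ_0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Lemma~\ref{lm:cantorH} and Theorem~\ref{thm:suff}.

The matrix in (b) is \eqref{eq:lam} with $k=e_1$ and $a=0$, so only the necessity remains. By Proposition~\ref{prop:bulk} we may assume that $N_\ve\gg\ve^2$ and $D<2/3$. Let $p_\ve$ satisfy \eqref{eq:approx} for our function $p$. Apply Lemma~\ref{lm:local} with $s=D$, $\ell=N_\ve^{1/4}$ and $\eta=o(1)$; its hypothesis on $p$ follows from Lemma~\ref{lm:cantorH}. The functions $\zeta$ and $(\partial_1p)^2$ are even and $b_\ve$ is odd. So the integral in \eqref{eq:local} vanishes, and
\begin{equation}\label{eq:up}
\|\zeta X\|^2\le o(\ell^{1+D/2})+C\ve^D(\ve/\ell)^{1-D}=o(\ell^{1+D/2})+o(\ve^D).
\end{equation}

We bound $X$ from below through its curl,
\[
\partial_1X_2-\partial_2X_1=b_\ve\,\partial_{12}p\quad\text{in }\Omega,
\]
which does not depend on $p_\ve$. Fix a disc $B$ with closure in $O\setminus K$, and choose $j$ with $\kappa^{j+1}<\ve\le\kappa^j$. For $|\mathbf i|=j$, rescaling gives
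\[
\|X\|_{L^2(S_{\mathbf i}B)}\ge\omega_{\mathbf i}\,\|\beta\,\partial_{12}P\|_{H^{-1}(B)},\qquad
\beta=b_\ve\circ S_{\mathbf i},\quad P=\omega_{\mathbf i}^{-1}\,p\circ S_{\mathbf i}.
\]
Here $\beta(y)=\frac14\sin(2\pi\mu y_1+a')$ with $\mu\in[1,1/\kappa]$ and $a'\in[0,2\pi]$. The function $P$ is harmonic in $O\setminus K$, and $ch\le P\le Ch$. The set of all pairs $(\beta,P)$ with these properties is compact for local $C^2$ convergence.

We claim that $\beta\,\partial_{12}P$ is not identically zero on $B$ for any such pair. Otherwise $\partial_{12}P=0$ on the connected set $O\setminus K$, by analyticity. Together with $\Delta P=0$, this makes all third derivatives of $P$ vanish. Then $P$ is a harmonic polynomial, non-negative on $O$ and zero on $K$. The minimum principle gives $P=0$, contrary to $P\ge ch$.

By compactness, $\|X\|_{L^2(S_{\mathbf i}B)}\ge c\,\omega_{\mathbf i}$. The discs $S_{\mathbf i}B$ are disjoint, so \eqref{eq:D} gives
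\begin{equation}\label{eq:low}
\int_{\{\delta<C\ve\}}|X|^2\ge c\,\ve^D.
\end{equation}
For small $\ve$ we have $\zeta=1$ on this set. Comparing \eqref{eq:up} with \eqref{eq:low}, we obtain $\ve^D=o(\ell^{1+D/2})$. This is $N_\ve\gg\ve^{8D/(2+D)}$, and (b) is proved.

In (c), the bound in \eqref{eq:D} gives $D\le2/7$, so $\gamma(D)\le1$. Suppose that the minima converged to $\inf_UJ_0$. As $\int p>0$, the last assertion of Theorem~\ref{thm:crit} would give \eqref{eq:approx} for $p$. The argument above used only this fact and $N_\ve\gg\ve^2$. It would therefore give $\ve\gg\ve^{\gamma(D)}$, which is false. In view of \eqref{eq:limsup}, this proves (c).
\end{proof}

\begin{rmrk}\label{rm:beyond}
For the same laminate take $p_\ve=G_\ve g$, and integrate the second identity in \eqref{eq:tau} over $\Omega$. By parity and \eqref{eq:low},
\[
\langle(G_0-G_\ve)g,g\rangle=\int A_\ve X\cdot X\ge c\,\ve^D.
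\]
So the condition in Remark~\ref{rm:norm} requires $N_\ve\gg\ve^{2D}$. When $D<1$, for instance when $\kappa<1/4$, we have $2D<\gamma(D)$. There is then a range of prices at which every admissible set homogenizes, although the error in the solution operator is much larger than $\sqrt{N_\ve}$.
\end{rmrk}

\section*{Conclusion}

For the $L^2$ cost and symmetric periodic coefficients with non-zero correctors, the critical price is $\ve^2$ in Lipschitz domains and in simply connected plane domains. On the Cantor domains of \S\ref{sec:cantor}, the worst case over coefficients with $A_0=I$ is $\ve^{\gamma(D)}$, and $\gamma(D)$ tends to $0$ with $\kappa$.

For a general domain satisfying \eqref{eq:fat} and $(H_s)$, Theorems~\ref{thm:suff} and~\ref{thm:nec} only place the worst-case exponent between $\gamma(s)$ and $\gamma(\sigma)$. Its value is not determined here when these bounds cannot be made to meet. Non-symmetric coefficients, $L^r$ costs with $r\ne2$, and the identification of the limit problem at or below the critical price also remain to be studied.

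\end{document}
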